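# The Statistical Price of Obeying a Generative Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Epshteyn and DeJong (2006) constrain a support vector machine (SVM) with an elliptical generative prior and bound its error by $O(d\ln^2 m/m)$. Here $m$ is the sample size and $d$ is the squared radius-margin ratio, discounted by the aperture of the prior. We show that exactly one of the two logarithms can be removed. For $d\ge C$ and $m\ge Cd\ln^2 d$, we construct a prior under which *every* learner that obeys the hard constraints has worst-case error $\Omega(d\ln(m/d)/m)$. This holds even though a hyperplane that obeys them separates the distribution with the required margin. For constant aperture, an SVM that ignores the prior has error $O(d/m)$.

We also determine the statistical cost of their iterative algorithm. In dimension $n$, with $m\ge Cn\ln^2 n$ and a feasible first round, its worst-case expected error after $T$ exact hard-margin rounds is $\Theta(n\min\{T,\ln(m/n)\}/m)$. All results concern the distribution-free realizable setting, in which the data need not be elliptical.

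## 1. Introduction

Prior knowledge is given to a classifier so that it can learn from fewer examples. The usual justification is that knowledge shrinks the hypothesis space, and a smaller space has a better generalization bound. This argument compares two upper bounds. It leaves open whether the constrained classifier makes fewer mistakes.

Epshteyn and DeJong (2006) impose knowledge on an SVM through a generative model. Each class mean is confined to an ellipsoid, and a hyperplane is allowed if it has low error under *some* choice of means from these ellipsoids. The margin is maximized by alternating between the hyperplane and the means. Their analysis shows that a confident prior lowers the fat-shattering dimension, and so lowers a bound on the error.

In this work, we ask how far that bound can be improved. The freedom to choose the means can make the set of allowed hyperplanes nonconvex. We show that this has a statistical cost even when an allowed hyperplane is a perfect classifier.

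1. **No learner avoids the cost.** Learners that obey the prior have worst-case minimax error $\Theta(d\ln(m/d)/m)$, for $d\ge C$ and $m\ge Cd\ln^2d$. Learners that may disobey it achieve $O(d/m)$. The lower bound applies to the global optimum of the hard-margin program and to any other way of choosing an allowed hyperplane.
2. **The iterative algorithm can pay the cost one round at a time.** In dimension $n$, with $m\ge Cn\ln^2 n$, the error can grow by order $n/m$ per round until it matches that of the worst consistent hyperplane.
3. **In terms of the margin, two rounds can incur the whole cost.** In one example the first round has zero error, and every later round has the largest error its margin permits, up to a constant.

A logarithmic loss was previously known for *some* badly chosen large-margin hyperplane (Grønlund, Kamma, & Larsen, 2020). The unconstrained SVM avoids that loss (Hanneke & Kontorovich, 2019, 2026). Our first result shows that one elliptical prior can make it unavoidable.

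Section 2 explains the phenomenon informally, and Section 3 collects definitions and known facts. Section 4 treats arbitrary learners, and Section 5 treats the iterative algorithm. We discuss earlier work in Section 6 and open questions in Section 7. The lower bounds are proved in the appendices.

## 2. Obeying vs. Ignoring a Generative Prior

Suppose that the class means are known precisely along one axis and imprecisely across it. Write the normal of a hyperplane as $(1,u)$. Tilting the normal lets the classifier choose more favorable means. With a suitable error tolerance, the allowed vectors $u$ form a thin spherical shell.

Let $u$ be two-dimensional, so that the shell is essentially a circle. Every example confines $u$ to a half-plane. Frequent examples, which we call *fences*, confine it to an inscribed $M$-gon. Rare examples, which we call *gates*, each cut off one corner. The true distribution omits one gate, and the exposed corner is a perfect classifier that obeys the prior.

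An unconstrained SVM can stay in the middle of the polygon. A learner that obeys the prior must choose a corner, so it must distinguish the omitted gate from gates it has not yet seen. This is a coupon-collector problem, and it costs a factor $\ln M$.

This picture does not yet give a margin lower bound, for two reasons. First, its margin vanishes as $M$ grows. We therefore replace the polygon by a spherical code in dimension $\Theta(\ln M)$.

Second, we need $\Theta(d)$ independent copies, while the shell constrains only their *total* norm. The learner could put all of the norm into a few copies and give up on those. We prevent this with examples that detect concentration at every dyadic scale.

## 3. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, and coordinates are numbered from $0$. The sample $(x_j,y_j)_{j=1}^m$ is drawn independently from a distribution $D$ on $\mathbb R^n\times\{-1,1\}$. The error of a hyperplane is $\operatorname{err}(w,b)=\Pr_D[y(w^Tx+b)\le0]$.

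A *prior* consists of centers $t_1,t_2$, positive definite matrices $\Omega_1,\Omega_2,\Sigma_1,\Sigma_2$, and numbers $\beta,\varphi>0$. The hard-margin program of Epshteyn and DeJong minimizes $\|w\|$ over $w,b,\mu_1,\mu_2$ subject to

$$\|\Omega_i^{-1/2}(\mu_i-t_i)\|\le\varphi,\quad i=1,2,\tag{3.1}$$

$$-(w^T\mu_1+b)\ge\beta\|\Sigma_1^{1/2}w\|,\qquad w^T\mu_2+b\ge\beta\|\Sigma_2^{1/2}w\|,\tag{3.2}$$

$$y_j(w^Tx_j+b)\ge1,\quad j=1,\dots,m.\tag{3.3}$$

**Definition 3.1.** A hyperplane $(w,b)$ with $w\neq0$ is *admissible* if (3.1) and (3.2) hold for some $\mu_1,\mu_2$.

A distribution is *$(R,\gamma)$-compatible* with the prior if $\|x\|\le R$ almost surely and some admissible $(w,0)$ with $\|w\|=1$ has $yw^Tx\ge\gamma$ almost surely.

A learner is *compliant* if it returns an admissible hyperplane on samples from compatible distributions. It may be randomized, computationally unbounded, and inconsistent with its sample.

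Our lower bounds use only *symmetric priors*. These have $\Sigma_1=\Sigma_2=I$, $t_2=-t_1=t$, and $\varphi\Omega_1^{1/2}=\varphi\Omega_2^{1/2}=A$ with $A$ diagonal. For such a prior, the means most favorable to $w$ are

$$\mu_2=-\mu_1=t+A^2w/\|Aw\|.\tag{3.4}$$

Hence $(w,b)$ is admissible exactly when

$$w^Tt+\|Aw\|\ge\beta\|w\|+|b|.\tag{3.5}$$

We use three known upper bounds.

**Proposition 3.2.**

(a) (Larsen & Schalburg, 2025, Theorem 2.) *Let $\|x\|\le R$ almost surely and $R/\sqrt m\le\gamma\le R$. With probability at least $1-\delta$, every unit $w$ with $\min_j y_jw^Tx_j>\gamma$ satisfies*
$$\operatorname{err}(w,0)\le \frac Cm\left(\frac{R^2}{\gamma^2}\ln\frac{e\gamma^2m}{R^2}+\ln\frac e\delta\right).$$

(b) (Vapnik, 1998; Hanneke & Kontorovich, 2019.) *Suppose that $\|x\|\le R$ and $yw^Tx\ge\gamma$ almost surely for some unit $w$. Then the unconstrained homogeneous hard-margin SVM has expected error at most $R^2/(\gamma^2(m+1))$.*

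(c) (Blumer et al., 1989.) *For $m\ge n$, a rule that returns a hyperplane in $\mathbb R^n$ strictly separating its sample has expected error at most $Cn\ln(em/n)/m$.*

## 4. Generalization Performance of Compliant Learners

A prior has *aperture at most $\theta$* if all admissible normals lie within angle $\theta$ of a fixed direction.

Theorem 6.2 of Epshteyn and DeJong bounds the fat-shattering dimension of the homogeneous admissible hyperplanes by $4\alpha^2(1-\alpha^2)R^2/\gamma^2$. Its proof uses the parameter $\alpha$ to confine the normals to a cone with $\cos\theta=2\alpha^2-1$. In terms of that angle, the bound is $R^2\sin^2\theta/\gamma^2$. We work with the aperture directly. Assume $0<\theta\le\pi/4$ and put

$$d=R^2\tan^2\theta/\gamma^2,$$

which agrees with the preceding quantity within a factor of two. Their Corollary 6.3 then gives error $O(d\ln(m/d)\ln m/m)$.

The following theorem is our main lower bound.

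**Theorem 4.1.** *Let $d\ge C$ and $m_0\ge Cd\ln^2d$. There is a symmetric prior of aperture at most $\theta$, in dimension $n\le d\ln(m_0/d)$, with the following property. For every $m\ge m_0$ and every compliant learner, there is an $(R,\gamma)$-compatible distribution on which the learner has error at least*

$$\frac{c\,d\ln(m_0/d)}{m}$$

*with probability at least $1-\exp(-c\,d\ln(m_0/d))$.*

*Proof.* See Appendix A. ∎

The matching upper bound, and a better one for non-compliant learners, follow from Proposition 3.2 by a change of features.

**Proposition 4.2.** *Let the prior have aperture at most $\theta$, let $d\ge1$ and $m\ge25d$, and let $D$ be $(R,\gamma)$-compatible.*

(a) *With probability at least $1-\delta$, every admissible $(w,0)$ with $\|w\|=1$ and sample margin at least $\gamma$ has error at most $C(d\ln(m/d)+\ln(e/\delta))/m$.*

(b) *Some learner, not required to be compliant, has expected error at most $16d/(m+1)$.*

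*Proof.* Take the axis of the cone to be $e_0$. An admissible normal is then a positive multiple of $(1,u)$ with $\|u\|\le\tan\theta$. Let $s=R\tan\theta+\gamma\le2R\tan\theta$, and let $[\cdot]_s$ denote clipping to $[-s,s]$. For $x=(x_0,x')$, define

$$\Phi(x)=\tfrac1{\sqrt2}\big([x_0]_s/s,\;x'/R\big),\qquad \tilde w=(s,Ru).$$

Then $\|\Phi(x)\|\le1$, $\|\tilde w\|\le\sqrt2s$, and $\sqrt2\,y\tilde w^T\Phi(x)=y([x_0]_s+u^Tx')$.

Since $|u^Tx'|\le s-\gamma$, clipping $x_0$ preserves both the inequality $y(x_0+u^Tx')\ge\gamma$ and the inequality $y(x_0+u^Tx')\le0$. Thus every error remains an error, and margin $\gamma$ becomes margin at least $\gamma/(2s)\ge1/(4\sqrt d)$.

Part (a) follows from Proposition 3.2(a) at margin $1/(5\sqrt d)$. For part (b), run the SVM on the features $\Phi(x)$ and apply Proposition 3.2(b). ∎

Taking $m_0=m$ in Theorem 4.1 gives the exact rate.

**Corollary 4.3.** *Let $d\ge C$ and $m\ge Cd\ln^2d$. For the worst prior of aperture at most $\theta$, the minimax expected error of compliant learners over $(R,\gamma)$-compatible distributions is $\Theta(d\ln(m/d)/m)$.*

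For any fixed $\theta$, the ordinary SVM has expected error $O(d/m)$ on these same distributions. In the worst case, discarding the prior therefore beats every way of obeying it by a factor of order $\ln(m/d)$.

One can also fix $R,\gamma,\theta$ and let $m_0$ grow. This gives priors in arbitrarily large dimension $n$ under which compliant learners have error at least $cn/m$ for all large $m$. The SVM has error $O(1/m)$, with a constant independent of $n$.

## 5. Generalization Performance of the Iterative Algorithm

We start the algorithm of Epshteyn and DeJong at $\mu_i=t_i$. A *round* has two steps, both solved exactly.

1. With the means fixed, minimize $\|w\|$ subject to (3.2) and (3.3).
2. With the hyperplane fixed, maximize $w^T\mu_2$ and minimize $w^T\mu_1$ subject to (3.1).

Let $(w^{(T)},b^{(T)})$ be the hyperplane of round $T$. Call $D$ *centered* if some hyperplane of zero error satisfies (3.2) with $\mu_i=t_i$. For centered $D$, the first round is feasible almost surely. Later rounds are then feasible too, since Step 2 keeps the current hyperplane feasible.

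The solution of Step 1 is unique. Strict convexity of $\|w\|^2$ determines $w$, and $w\ne0$ because otherwise (3.2) forces $b=0$, contradicting (3.3). If two values of $b$ were feasible for this $w$, their midpoint would satisfy (3.3) strictly, and the solution could be scaled down.

**Proposition 5.1.** *For every prior on $\mathbb R^n$, every centered distribution, and $m\ge n$,*

$$\mathbb E\operatorname{err}(w^{(T)},b^{(T)})\le\min\left\{\frac{T(n+1)}{m+1},\ \frac{Cn\ln(em/n)}m\right\}.$$

*Proof.* The second bound is Proposition 3.2(c). The first uses the support-constraint argument of Calafiore and Campi (2005) in each round.

Run the algorithm on $m+1$ examples. In round $s$, consider the convex set of pairs $(w,b)$ that satisfy (3.2) and $\|w\|<\|w^{(s)}\|$. It misses the intersection of the half-spaces (3.3), which is nonempty. By Helly's theorem in $\mathbb R^{n+1}$, it already misses the intersection of at most $n+1$ of them. Mark the corresponding examples.

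At most $T(n+1)$ examples are marked in $T$ rounds. By uniqueness and induction, deleting an unmarked example changes none of these rounds, so that example is still classified correctly. The leave-one-out identity gives the bound. ∎

The next theorem shows that a single instance attains this bound, up to a constant, for all $T$ at once.

**Theorem 5.2.** *Let $n\ge4$ and $m\ge Cn\ln^2n$. There are a symmetric prior on $\mathbb R^n$ and a centered distribution such that, for every $T\ge1$,*

$$\mathbb E\operatorname{err}(w^{(T)},b^{(T)})\ge \frac{c\,n}{m}\min\{T,\ln(m/n)\}.$$

*On this distribution, the unconstrained SVM has zero error with probability at least $1-2(7/8)^m$.*

*Proof.* See Appendix B. ∎

The norm $\|w^{(T)}\|$ never increases, so the training objective gives no sign that the classifier is deteriorating.

The ratio $R/\gamma$ in Theorem 5.2 is very large. If that ratio is controlled and the dimension is left free, the loss can occur all at once.

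**Theorem 5.3.** *Let $R/\gamma\ge C$ and $m\ge CR^2/\gamma^2$. There are a symmetric prior and a centered $(R,\gamma)$-compatible distribution for which the following holds with probability at least $1/2$. The first round has zero error, and every later round has error at least*

$$\frac{cR^2}{\gamma^2m}\ln\frac{\gamma^2m}{R^2}.$$

*Proof.* See Appendix B. ∎

## 6. Related Work

Grønlund et al. (2020) construct distributions on which some hyperplane with a large sample margin suffers a logarithmic loss. Larsen and Schalburg (2025) prove the matching uniform upper bound. Kontorovich and Larsen (2026) study uniform convergence for halfspaces without a margin. These results concern the worst hypothesis consistent with a sample, which a learner need not select. Indeed, Hanneke and Kontorovich (2026) prove a sharp high-probability margin bound for the SVM without the logarithm. Theorem 4.1 applies to every selection rule that respects the prior.

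Compliance is a form of proper learning. Daniely and Shalev-Shwartz (2014) separate proper from improper learning by hiding the target in a part of the domain that is never sampled. Bousquet et al. (2020) relate this phenomenon to the dual Helly number and give VC classes with proper sample complexity $\Omega((d/\varepsilon)\ln(1/\varepsilon))$. They also show that unconstrained halfspaces have no such gap.

Our omitted gates use the same hiding idea. Those constructions, however, can choose a combinatorial hypothesis class. Our prior leaves the learner a whole spherical shell. The data must exclude almost all of it while preserving the margin and revealing little about the target. The stopping-time argument we use for this is the one behind the reverse weak-type inequality of Stein (1969).

Proposition 5.1 belongs to the theory of scenario optimization, which has been extended to multi-stage programs (Kariotoglou, Margellos, & Lygeros, 2014) and nonconvex programs (Campi, Garatti, & Ramponi, 2018). The contribution of Theorem 5.2 is the lower bound: repeated optimization of the *same* $n$ variables on the same sample can cost order $n/m$ each time. The count of unseen coordinates in Theorem 5.3 is a standard device for exhibiting a bad consistent hypothesis (Auer & Ortner, 2007). Here the algorithm finds that hypothesis by itself.

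## 7. Conclusions and Future Work

A generative prior can admit a perfect large-margin classifier and still make learning harder when imposed as a hard constraint. For $d\ge C$ and $m\ge Cd\ln^2d$, the bound of Epshteyn and DeJong can be improved by exactly one logarithm. Removing the other requires a learner that may leave the admissible set.

Our priors are worst-case constructions chosen for the sample size, and we have not optimized the constants. We leave open the minimax rate for $m$ between $d$ and $Cd\ln^2d$, where the factor in question is $O(\ln\ln d)$.

Our lower bounds do not cover the soft-constraint program, whose output need not be admissible. They also do not cover data actually drawn from the elliptical model. It would be interesting to know whether suitable slack penalties achieve error $O(d/m)$ for every prior.

## Appendix A. The Lower Bound for Compliant Learners

Let $X=m_0/d$, and let $k=2^L$ be the largest power of two not exceeding $d/4096$. Set

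$$\ell=\lfloor(\ln X)/8\rfloor,\qquad n=k\ell+1,\qquad M=\lceil e^{\ell/32}\rceil,$$

$$\Lambda=100\ell,\qquad Q=1000\Lambda(L+1)17^\ell,\qquad \varepsilon=\frac{k\ell}{50000\,m}.$$

We have $L+1\le2\ln d\le2\sqrt X$, $17^\ell\le X^{3/8}$, and $\varepsilon\le\ell/X$. For large $C$, it follows that $M\le Q\le X^{0.9}$ and

$$k\ge4,\qquad M\ge16,\qquad \varepsilon(M+2Q)\le1,\qquad Qe^{-11\ell}\le1.\tag{A.1}$$

The first proposition constructs the prior. Put $a=\frac12\tan\theta$.

**Proposition A.1.** *There is a symmetric prior on $\mathbb R^n$ with the following properties.*

1. *Every admissible normal is a positive multiple of $w(u):=(1,au/\sqrt k)$ for some $u$ with $0.98k\le\|u\|^2\le2k$. In particular, the aperture is at most $\theta$.*
2. *If $\|u\|^2=k$, then $(w(u),0)$ is admissible.*

*Proof.* Take $t=e_0$, $A=\operatorname{diag}(\eta,a,\dots,a)$ and $\beta=\sqrt{1+a^2}$. For $w=(w_0,w')$, inequality (3.5) implies

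$$w_0+a\|w'\|\ge(\beta-\eta)\|w\|.$$

Thus the angle between the planar vectors $(w_0,\|w'\|)$ and $(1,a)$ has cosine at least $1-\eta$. Part 1 follows for small enough $\eta>0$.

If $\|u\|^2=k$ and $w=w(u)$, then $w^Tt+\|Aw\|\ge1+a^2=\beta\|w\|$. This proves part 2. ∎

We now construct the data. A *test* is a pair $(g,h)$ with $g\in\mathbb R^{k\ell}$, $\|g\|\le1$ and $0<h\le5$. Its *slack* at $u$ is $h-g^Tu$, and $u$ *violates* the test if the slack is negative. We represent the test by

$$z=\frac R2\left(\frac{ah}{\sqrt k},-g\right),\qquad\text{so that}\qquad \|z\|\le R,\quad w(u)^Tz=\frac{Ra}{2\sqrt k}(h-g^Tu).\tag{A.2}$$

A distribution on tests gives a distribution on examples: draw a test, draw an independent uniform label $y$, and output $(yz,y)$.

Choose unit vectors $v_1,\dots,v_M\in\mathbb R^\ell$ with pairwise inner products at most $1/4$. They can be chosen greedily from $\{\pm\ell^{-1/2}\}^\ell$, since by Hoeffding's inequality each choice excludes at most an $e^{-\ell/32}$ fraction of that set. Let $\mathcal N$ be a $1/8$-net of the unit sphere of $\mathbb R^\ell$ with $|\mathcal N|\le17^\ell$.

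Split $u$ into $k$ blocks $u_1,\dots,u_k\in\mathbb R^\ell$. There are three kinds of tests.

- A **gate** has $g=v_j$ in one block, zeros elsewhere, and $h=1/2$.
- A **fence** has $g=q\in\mathcal N$ in one block, zeros elsewhere, and $h=\frac18+\max\{\frac34,\max_jq^Tv_j\}$.
- A **sign test** is drawn as follows. Choose $r\in\{0,\dots,L\}$ uniformly, and choose uniformly one of the $k/2^r$ dyadic intervals $I$ of $2^r$ blocks. Give $g$ independent uniform entries $\pm(\ell|I|)^{-1/2}$ on these blocks and zeros elsewhere. Set $h=5$.

Let $P$ draw a uniform gate with probability $M\varepsilon$, a uniform fence with probability $Q\varepsilon$, and a sign test with probability $Q\varepsilon$. Otherwise, $P$ draws the trivial test $(0,1)$. Each gate has mass $\varepsilon/k$.

For $J=(j_1,\dots,j_k)\in\{1,\dots,M\}^k$, let $u^J=(v_{j_1},\dots,v_{j_k})$. Let $P_J$ be $P$ conditioned on slack at least $1/8$ at $u^J$. Write $D$ and $D_J$ for the distributions on examples given by $P$ and $P_J$.

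The next proposition shows that the conditioning removes little mass.

**Proposition A.2.** *The conditioning removes exactly $k$ gates, namely gate $j_i$ in each block $i$. It also removes sign tests of total $P$-mass at most $\varepsilon$, and nothing else. The distribution $D_J$ is $(R,\gamma)$-compatible.*

*Proof.* The listed gates have slack $-1/2$ at $u^J$, and all other gates have slack at least $1/4$. Fences and the trivial test have slack at least $1/8$.

For a sign test on a given interval, $g^Tu^J$ is a Rademacher sum of variance $1/\ell$. By Hoeffding's inequality, it exceeds $39/8$ with probability at most $e^{-11\ell}$. The removed mass is therefore at most $Q\varepsilon e^{-11\ell}\le\varepsilon$.

Finally, $(w(u^J),0)$ is admissible and $\|w(u^J)\|\le2$. By (A.2), its margin on $D_J$ is at least $Ra/(32\sqrt k)=\gamma\sqrt d/(64\sqrt k)\ge\gamma$. ∎

The following proposition shows that a long block that respects the fences must violate a gate.

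**Proposition A.3.** *Suppose that $u$ violates no fence of block $i$. Then $\|u_i\|^2\le2$. If also $\|u_i\|\ge0.9$, then $u$ violates a gate of block $i$.*

*Proof.* Assume $u_i\ne0$, and let $\hat u=u_i/\|u_i\|$. Choose $q\in\mathcal N$ with $\|q-\hat u\|\le1/8$, so that $q^T\hat u\ge127/128$. The threshold of the fence $q$ is at most $9/8$. Hence $\|u_i\|\le144/127<\sqrt2$.

If $\|u_i\|\ge0.9$, then $q^Tu_i>7/8$. The threshold of this fence must then exceed $7/8$, so $q^Tv_j>3/4$ for some $j$. Therefore $\hat u^Tv_j>5/8$, and $u_i^Tv_j>1/2$. ∎

We can now show that every admissible hypothesis fails for almost every target.

**Proposition A.4.** *Fix $u$ with $0.98k\le\|u\|^2\le2k$. For all but an $e^{-k\ell/5120}$ fraction of the indices $J$, the tests violated by $u$ have $P_J$-mass at least $\varepsilon/80$.*

*Proof.* Put $f_i=\|u_i\|^2$, and consider three types of blocks:

1. $f_i>\Lambda$;
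2. $f_i\le\Lambda$, and a fence of block $i$ is violated;
3. $f_i\ge0.81$, and no fence of block $i$ is violated.

The remaining blocks contribute at most $0.81k$ to $\sum_if_i$. Hence one of the three types contributes at least $k/20$. Conditioning only increases the mass of a retained test, so it suffices to bound the $P$-mass of retained violated tests.

*Type 1.* Consider the maximal dyadic intervals on which the average of $f_i$ exceeds $\Lambda$. They are disjoint and cover all blocks of type 1. The overall average is at most $2<\Lambda$, so each of these intervals has a parent with average at most $\Lambda$. Its own average is therefore at most $2\Lambda$.

It follows that their total length is at least $k/(40\Lambda)$. A sign test selects a given interval $I$ with probability $|I|/(k(L+1))$. It thus selects one of these intervals with probability at least $1/(40\Lambda(L+1))$.

On such an interval, $Y=g^Tu$ is a Rademacher sum of variance $\sigma^2>\Lambda/\ell=100$. Since $\mathbb EY^4\le3\sigma^4$, the Paley–Zygmund inequality gives $\Pr[Y^2>\sigma^2/4]\ge3/16$. By symmetry, $\Pr[Y>5]\ge3/32$. The violated sign tests therefore have $P$-mass at least

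$$\frac{3Q\varepsilon}{1280\Lambda(L+1)}\ge2\varepsilon.$$

By Proposition A.2, at least $\varepsilon$ of this mass is retained for every $J$.

*Type 2.* At least $k/(20\Lambda)$ blocks contain a violated fence. These fences have mass at least $Q\varepsilon/(20\Lambda17^\ell)\ge\varepsilon$, and all are retained.

*Type 3.* By Proposition A.3, there are $s\ge k/40$ such blocks, and each contains a violated gate. Select one violated gate in each. For uniform $J$, the selected gates are removed independently, each with probability $1/M$. The probability that at least half are removed is at most

$$2^sM^{-s/2}\le M^{-s/4}\le e^{-k\ell/5120}.$$

Otherwise the retained ones have mass at least $(s/2)(\varepsilon/k)\ge\varepsilon/80$. ∎

**Proof of Theorem 4.1.** Use the prior of Proposition A.1, which does not depend on $m$.

If $w^Tz<0$, then for every $b$ the hyperplane $(w,b)$ misclassifies at least one of $(z,1)$ and $(-z,-1)$. By Propositions A.1 and A.4, a fixed admissible hyperplane thus has $D_J$-error below $\varepsilon/160$ for at most an $e^{-k\ell/5120}$ fraction of the indices $J$.

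By Proposition A.2 and $\varepsilon\le1/16$, we have the pointwise bound

$$D_J^m\le(1-2\varepsilon)^{-m}D^m\le e^{4\varepsilon m}D^m.$$

On samples that no $D_J$ can produce, we may redefine the learner's output to be any admissible hyperplane. Under $D^m$, the output is independent of $J$. Averaging over uniform $J$ and the learner's randomness gives

$$\mathbb E_J\Pr_{D_J^m}\big[\operatorname{err}_{D_J}<\varepsilon/160\big]\le e^{4\varepsilon m-k\ell/5120}\le e^{-k\ell/10^4}.$$

Some $J$ satisfies the same bound. Since $k\ge d/8192$ and $\ell\ge(\ln X)/16$, the theorem follows. ∎

## Appendix B. Lower Bounds for the Iterative Algorithm

Both constructions use a symmetric prior with $\beta=1/\sqrt2$. By (3.4), every round has $\mu_2=-\mu_1=:\mu$. Examples again have the form $(yz,y)$ with an independent uniform label. We call $z=e_0$ the *anchor*.

The following proposition certifies a solution of Step 1.

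**Proposition B.1.** *Suppose that the anchor is sampled with both labels. Let $w$ satisfy $w_0=1$, $w^T\mu=\beta\|w\|$, and $w^Tz\ge1$ for all sampled $z$. Suppose that*

$$w=\alpha_0e_0+\sum_{j\ge1}\alpha_jz_j+\lambda\left(\mu-\beta\frac w{\|w\|}\right),\tag{B.1}$$

*where the $z_j$ are sampled vectors with $w^Tz_j=1$, all multipliers are nonnegative, and $\alpha_0\ge\sum_{j\ge1}\alpha_j$. Then $(w,0)$ solves Step 1.*

*Proof.* Give each constraint in (3.2) the multiplier $\lambda/2$. Give the anchor with label $y$ the multiplier $\frac12(\alpha_0-y\sum_{j\ge1}\alpha_jy_j)\ge0$. For the objective $\frac12\|w\|^2$, the derivative of the Lagrangian in $b$ vanishes. Its derivative in $w$ vanishes by (B.1). All constraints with positive multipliers are tight. These are the KKT conditions of a convex program. ∎

### B.1 A Walk on a Tree

Let the *nodes* be the words of length at most $K\ge1$ over $\{1,2\}$. Place a node $p$ at the decimal number $\xi_p=0.p$, with the root at $0$. Put $\delta_p=10^{-|p|-1}$. The children of $p$ lie at $\xi_p+\delta_p$ and $\xi_p+2\delta_p$.

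Define a continuous piecewise linear function $f$ with $f(0)=0$ and breakpoints at the nodes. Its slopes on the left and right unbounded pieces are $-1$ and $1$. Its slopes immediately to the left of the children of $p$ are

$$\sigma(p1)=\xi_p-2\delta_p,\qquad\sigma(p2)=\xi_p+1.5\delta_p.$$

The slopes increase strictly from left to right. Indeed, by induction, the slopes assigned to proper descendants of $p$ lie in $\xi_p+[-2,3]\delta_p$. The slopes of $p1$, its proper descendants, $p2$, and its proper descendants therefore occur at the following offsets from $\xi_p$, in units of $\delta_p$:

$$-2,\qquad[0.8,1.3],\qquad1.5,\qquad[1.8,2.3].$$

Thus $f$ is convex.

Call the $2^{K+1}$ lines extending the pieces of $f$ *fences*. For an internal node $p$, let *gate $p$* be the line through the graph of $f$ at $\xi_p$ and $\xi_{p2}$. It lies strictly above $f$ between these two points and nowhere else. The nodes between them are exactly those with prefix $p1$. Its slope is the average slope of $f$ on that interval, which is at most

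$$\xi_p+\tfrac12(-2+1.5)\delta_p<\xi_p.\tag{B.2}$$

Given a set $S$ of gates, let $f_S$ be the maximum of $f$ and the lines in $S$. Define a walk from the root. At an internal node $p$, it moves to $p2$ if gate $p$ is in $S$, and to $p1$ otherwise. At a leaf, it stays put.

**Proposition B.2.** *If the walk moves from $p$ to $q$, possibly with $q=p$, then $f_S(\xi_q)=f(\xi_q)$. Moreover, $\xi_p$ lies strictly between the left and right slopes of $f_S$ at $\xi_q$.*

*Proof.* Gate $r$ exceeds $f$ at $\xi_q$ only if $r1$ is a prefix of $q$. In that case gate $r$ is not in $S$. This proves the equality. Since $f_S\ge f$, the left slope of $f_S$ at $\xi_q$ is at most that of $f$, and its right slope is at least that of $f$.

Consider the left slope. If $q=p1$, it is at most $\sigma(p1)<\xi_p$. If $q=p2$, then gate $p$ is in $S$ and is tight at $\xi_q$, so (B.2) applies. If $q=p$ is a leaf, it is at most $\sigma(q)<\xi_q$.

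Now consider the right slope of $f$. If $q$ is internal, it equals $\xi_q-0.2\delta_p>\xi_p$. If $q$ is the last leaf, it equals $1>\xi_p$. For any other leaf, it equals $\sigma(r2)$ for some $r$ such that $r1$ is a prefix of $q$. Then $\xi_p\le\xi_q<\xi_r+1.3\delta_r<\sigma(r2)$. ∎

### B.2 Proof of Theorem 5.2

Let $X=m/n$, $K=\lfloor\frac14\log_2X\rfloor$ and $k=\lfloor(n-2)/2\rfloor\ge n/5$. We use coordinates $0$ and $1$, followed by $k$ blocks of two coordinates. If $n$ is odd, the remaining coordinate is zero in $t$ and in all data, and it plays no role.

**The prior and the data.** For a small $\eta>0$, take

$$t=(0,1;\ 0,-\eta;\ \dots;\ 0,-\eta),\qquad A=\operatorname{diag}(\eta,\eta^2;\ 1,\eta;\ \dots;\ 1,\eta).$$

Fix $G>0$ so large that whenever a gate exceeds $f$ at a node, it does so by more than $1/G$.

For each block $i$ and each fence or gate $\xi\mapsto\sigma\xi+\tau$, define a vector $z$. Its coordinate $0$ is $1-G\tau$, its block $i$ is $G\eta^{-2}(-\sigma,1)$, and its other entries vanish. If $w_0=1$ and block $i$ of $w$ is $\eta^2(\xi,\zeta)$, then

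$$w^Tz=1+G(\zeta-\sigma\xi-\tau).\tag{B.3}$$

Give each gate vector mass $1/(4m)$, for a total of at most $1/4$. Divide mass $1/2$ equally among the fence vectors. Put the remaining mass, at least $1/4$, on the anchor.

Every line has $\tau\le f(0)=0$, so $w=e_0$ satisfies $w^Tz\ge1$ throughout the support. When the anchor appears with both labels, $(e_0,0)$ is the unconstrained SVM solution. This proves the last assertion of the theorem. The vector $e_0+2e_1$ also has zero error, and it satisfies $w^Tt\ge\beta\|w\|$. Hence the distribution is centered.

Let $\mathcal E$ be the event that all fence vectors are sampled and the anchor appears with both labels. There are at most $nX^{1/4}$ fence vectors. Since $X\ge C\ln^2n$,

$$\Pr[\mathcal E^c]\le nX^{1/4}e^{-X^{3/4}/2}+2(7/8)^m\le1/4.$$

**The algorithm follows the walks.** In each block, run the walk determined by the sampled gates of that block. Let $p_i(s)$ be its node after $s$ steps. We claim that, for small enough $\eta$, the following holds on $\mathcal E$ for every $s\ge1$:

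$$b^{(s)}=0,\qquad w^{(s)}=\Big(1,\ w_1;\ \big(\eta^2(\xi_{p_i(s)},f(\xi_{p_i(s)}))\big)_{i=1}^k\Big),\qquad \tfrac12\le w_1\le2.\tag{B.4}$$

Below, constants in $O(\cdot)$ may depend on $k,K,G$, but not on $\eta$, the round, or the sample.

At the start of round $s$, we have

$$\mu=\Big(O(\eta),\ 1+O(\eta);\ \big(\eta(\xi_{p_i(s-1)},-1)+O(\eta^2)\big)_{i=1}^k\Big).\tag{B.5}$$

For $s=1$, this holds because $\mu=t$. For later rounds, it follows from (3.4) and the induction hypothesis (B.4), which gives $\|Aw^{(s-1)}\|=\eta(1+O(\eta^2))$.

Take a candidate $w$ of the form (B.4), and choose $w_1$ so that $w^T\mu=\beta\|w\|$. At $\eta=0$, this equation is $w_1=\beta\sqrt{1+w_1^2}$, which has a simple root at $1$. We can therefore take $w_1=1+O(\eta)$, and then $\beta/\|w\|=\frac12+O(\eta)$. By Proposition B.2 and (B.3), all sample constraints hold.

It remains to solve (B.1). Coordinate $1$ gives $\lambda=2+O(\eta)$.

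In block $i$, Proposition B.2 supplies two sampled lines that are tight at the candidate, with slopes $\sigma^-<\xi_{p_i(s-1)}<\sigma^+$. Using only these two, the block equation becomes

$$G\eta^{-3}\big(\alpha^-(\sigma^-,-1)+\alpha^+(\sigma^+,-1)\big)=2(\xi_{p_i(s-1)},-1)+O(\eta).$$

There are finitely many possible configurations, and the slope inequalities are strict. For uniformly small $\eta$, the solution thus has $\alpha^\pm>0$ and $\alpha^\pm=O(\eta^3)$.

Coordinate $0$ now gives $\alpha_0=2+O(\eta)$. Proposition B.1 applies and proves (B.4).

**Counting errors.** Let $T'=\min\{T,K\}$. Let $N_T\le kT'$ count the digits $1$ in the words $p_1(T),\dots,p_k(T)$. Each such digit corresponds to a gate that lies above $f$ at the current node. On $\mathcal E$, equation (B.3) and the choice of $G$ show that this gate is misclassified with both labels. The error is therefore at least $N_T/(4m)$.

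Fix a block and an internal node $p$. Whether the walk reaches $p$ depends only on which examples fall on the gates of its proper ancestors. Condition on this information. Each remaining example falls on gate $p$ with probability at most $1/(3m)$. So, given that the walk reaches $p$, it takes digit $1$ with probability at least $1/2$.

Thus $\mathbb EN_T\ge kT'/2$, and

$$\mathbb E\operatorname{err}\ge\frac{\mathbb EN_T-kT'\Pr[\mathcal E^c]}{4m}\ge\frac{kT'}{16m}.$$

Since $k\ge n/5$ and $K\ge c\ln X$, the theorem follows. ∎

### B.3 Proof of Theorem 5.3

Scaling the data and $(t,A,\beta)$ together does not change the algorithm's errors. We may therefore assume $\gamma=1/\sqrt2$ and write $R^2=1+\kappa$. Put

$$\pi=\frac{\ln(m/\kappa)}{2m},\qquad N=\left\lceil\frac{\kappa}{12(1-\pi)^m}\right\rceil.$$

For $j=2,\dots,N+1$, give the vector $z_j=e_0-\sqrt\kappa\,e_j$ mass $\pi$. For large $C$, we have $N\le\kappa(m/\kappa)^{3/4}$ and hence $N\pi\le1/2$. Put the remaining mass on the anchor. Take

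$$t=(0,1,\eta,\dots,\eta),\qquad A=\operatorname{diag}(\eta^2,\eta^2,1,\dots,1).$$

The normal $(e_0+e_1)/\sqrt2$ shows that the distribution is both centered and $(R,\gamma)$-compatible.

Let $U$ be the set of indices $j$ for which $z_j$ is not sampled. Then $\kappa/12\le\mathbb E|U|\le\kappa/12+1$. The events $j\in U$ are pairwise negatively correlated, so $\operatorname{Var}|U|\le\mathbb E|U|$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ we have $\kappa/24\le|U|\le\kappa/8$ and the anchor appears with both labels. Assume this event.

In what follows, $\eta\to0$ with $N$ and $\kappa$ fixed. A prime denotes restriction to the coordinates $\{1\}\cup U$.

Suppose that $\mu$ is $O(\eta)$ in coordinate $0$, equals $\eta$ in each sampled coordinate $j\ge2$, and has $\|\mu'\|=\nu+O(\eta)$ with $\nu\in\{1,\sqrt2\}$. Take $w_0=1$, take $w_j=0$ in those sampled coordinates, and take $w'=\rho\mu'/\|\mu'\|$. The equation $w^T\mu=\beta\|w\|$ has a solution

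$$\rho=\frac{\beta}{\sqrt{\nu^2-\beta^2}}+O(\eta).$$

All sample constraints are tight, and (B.1) holds with

$$\lambda=\frac{\rho}{\|\mu'\|-\beta\rho/\|w\|}>0,\qquad\alpha_j=\frac{\lambda\eta}{\sqrt\kappa},\qquad\alpha_0=1+\frac{\lambda\beta}{\|w\|}+O(\eta).$$

By Proposition B.1, $(w,0)$ solves Step 1.

The first round has $\mu=t$ and $\nu=1$. It gives $w_j=\eta(1+O(\eta))$ for $j\in U$, so its error is zero.

Now consider any iterate with $\|w\|\le2$ that vanishes on the sampled coordinates $j\ge2$ and has a common value at least $\eta/2$ on $U$. The first iterate has these properties. By (3.4), the next $\mu$ is $1+O(\eta)$ in coordinate $1$ and has the common value $|U|^{-1/2}+O(\eta)$ on $U$. It meets the conditions above with $\nu=\sqrt2$, and the error terms are uniform over such iterates.

The next iterate thus has the same properties, with

$$w_j=\frac1{\sqrt{6|U|}}+O(\eta)\qquad(j\in U).$$

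By induction, this holds in every round after the first. Since $|U|\le\kappa/8$, we have $\sqrt\kappa\,w_j>1$ for small $\eta$. Every $z_j$ with $j\in U$ is then misclassified, and the error is at least

$$|U|\pi\ge\frac{\kappa\ln(m/\kappa)}{48m}.$$

Substituting $\kappa=R^2/(2\gamma^2)-1$ completes the proof. ∎

## References

Auer, P., & Ortner, R. (2007). A new PAC bound for intersection-closed concept classes. *Machine Learning, 66*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM, 36*.

Bousquet, O., Hanneke, S., Moran, S., & Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In *COLT*. arXiv:2005.11818.

Calafiore, G., & Campi, M. C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming, 102*.

Campi, M. C., Garatti, S., & Ramponi, F. A. (2018). A general scenario theory for nonconvex optimization and decision making. *IEEE Transactions on Automatic Control, 63*.

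Daniely, A., & Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. In *COLT*. arXiv:1405.2420.

Epshteyn, A., & DeJong, G. (2006). Generative prior knowledge for discriminative classification. *Journal of Artificial Intelligence Research, 27*, 25–53. arXiv:1109.6033.

Grønlund, A., Kamma, L., & Larsen, K. G. (2020). Near-tight margin-based generalization bounds for support vector machines. In *ICML*.

Hanneke, S., & Kontorovich, A. (2019). Optimality of SVM: Novel proofs and tighter bounds. *Theoretical Computer Science, 796*.

Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Kariotoglou, N., Margellos, K., & Lygeros, J. (2014). On the computational complexity and generalization properties of multi-stage and recursive scenario programs. arXiv:1412.4203.

Kontorovich, A., & Larsen, K. G. (2026). A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004.

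Larsen, K. G., & Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

Stein, E. M. (1969). Note on the class $L\log L$. *Studia Mathematica, 32*.

Vapnik, V. (1998). *Statistical Learning Theory*. Wiley.
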